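\documentclass[12pt]{article}
\usepackage{a4wide,mathptmx,amsmath,amssymb}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\rr}{\mathrm{RR}}
\newcommand{\cip}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{Bounding the Probability of Causation with a Mediator:\\
  A Proof by Counting the Unaffected}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Dawid, Murtas and Musio found the best possible bounds on the
  probability of causation when exposure acts on outcome only through
  an unconfounded binary mediator.  Existing proofs follow the effect
  through both links of the causal chain.  We give a simpler proof,
  which counts a single group of individuals in whom the chain fails
  at its first link.  One overlap inequality then yields all four
  cases of the upper bound, shows that it improves on the bound that
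  ignores the mediator, and indicates how to attain it.  The proof
  also assumes less: each potential value of the mediator need only be
  independent of each single potential response to the mediator.
\end{abstract}

\noindent Keywords: Causes of effects, Complete mediation, Probability
of Causation, Sharp bounds

\section{Introduction}
\label{sec:intro}

A randomized trial can tell us how much a drug raises the risk of
death.  A court faces a different question.  One person, Ann, has
taken the drug and died, and it must be decided whether the drug is to
blame.  The trial measures the effect of a cause, while the court is
seeking the cause of an effect.

Let $X=1$ indicate exposure and $Y=1$ death, both variables being
binary.  Write $Y^*(x)$ for the outcome that would follow the
intervention $X\leftarrow x$, so that $Y=Y^*(X)$.  With a subscript
$A$ marking Ann's own variables, her \emph{Probability of Causation},
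called the probability of necessity by Pearl \cite{pearl}, is
\begin{equation}
  \label{eq:pc}
  \pc_A=\Pr(Y_A^*(0)=0\mid X_A=1,\ Y_A^*(1)=1).
\end{equation}
Nobody is observed both with and without the drug, so even an
unlimited amount of data will usually only confine $\pc_A$ to an
interval.

Dawid, Murtas and Musio \cite{dmm} showed that this interval can
shrink if the trial also records a variable that transmits the whole
effect of the drug, even though its value for Ann is unknown.  Our
purpose is to give a simpler proof of their result.  In
\S\,\ref{sec:simple} we derive the classical bounds, in a form suited
to what follows.  Section~\ref{sec:known} states the mediator bounds
and reviews their existing proofs.  The new proof, which relies on
none of these, is in \S\,\ref{sec:med}.  Section~\ref{sec:disc}
compares the arguments.

\section{Starting Point: Exposure and Outcome Only}
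\label{sec:simple}

Throughout, Ann is taken to be exchangeable with the trial subjects,
and exposure, for her as for them, to be independent of the collection
of all potential variables.  Sampling error is ignored.  Put
$r(y|x)=\Pr(Y^*(x)=y)$, suppose $r(1|1)>0$, and consider the events
\[
  C=\{Y^*(0)=0,\ Y^*(1)=1\},\qquad S_y=\{Y^*(0)=Y^*(1)=y\}\quad(y=0,1).
\]
Then \eqref{eq:pc} becomes $\pc_A=\Pr(C)/r(1|1)$.  The members of
$S_1$ and $S_0$ are unaffected by exposure: they are the ``doomed''
and the ``immune'' of Greenland and Robins \cite{gr}.

For either value of $y$, the event $\{Y^*(y)=y\}$ is the disjoint
union of $C$ and $S_y$.  Hence
\begin{equation}
  \label{eq:split}
  \Pr(C)=r(y|y)-\Pr(S_y).
\end{equation}
From $\Pr(S_1)\le r(1|0)$ and $\Pr(S_y)\ge0$ we recover the well-known
bounds \cite{tp,dawid}
\begin{equation}
  \label{eq:simple}
  \max\left\{0,\,1-\frac1{\rr}\right\}\le\pc_A\le
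  \frac{\min\{r(0|0),\,r(1|1)\}}{r(1|1)},
\end{equation}
where $\rr=r(1|1)/r(1|0)$ is the risk ratio, possibly infinite.  To
lower the upper bound, then, we need evidence that some individuals
are unaffected.

\section{Known Bounds with a Mediator}
\label{sec:known}

Now let a binary mediator $M$ be recorded in the trial, but not for
Ann, with causal structure $X\to M\to Y$.  Write $M(x)$ for the value
of $M$ under $X\leftarrow x$, and $Y(m)$ for the value of $Y$ under
$M\leftarrow m$, whatever the exposure.  The absence of a direct
effect means that
\[
  Y^*(x)=Y\{M(x)\}.
\]
In \cite{dmm} it is assumed that $X$, $\bM=(M(0),M(1))$ and
$\bY=(Y(0),Y(1))$ are mutually independent.  Our derivation of the
bounds will use only the consequences
\begin{equation}
  \label{eq:indep}
  X\cip(\bM,\bY),\qquad M(x)\cip Y(m)\quad\mbox{for each $x$ and each $m$.}
\end{equation}
Put $p(m|x)=\Pr(M(x)=m)$ and $q(y|m)=\Pr(Y(m)=y)$.  By
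\eqref{eq:indep},
\begin{equation}
  \label{eq:law}
  \Pr(M=m,\,Y=y\mid X=x)=p(m|x)\,q(y|m),\qquad
  r(y|x)=\sum_m p(m|x)\,q(y|m).
\end{equation}
Provided both values of $M$ occur, the information supplied by the
trial is therefore exactly $p$ and $q$.

\subsection{The bounds}

The main result of \cite[\S\,5]{dmm} is that
\begin{equation}
  \label{eq:main}
  \max\left\{0,\,1-\frac1{\rr}\right\}\le\pc_A\le\frac{N}{r(1|1)},
\end{equation}
where $N$ is read from Table~\ref{tab:N}.  Moreover:
\begin{enumerate}
\item[(a)] the upper bound in \eqref{eq:main} never exceeds that in
  \eqref{eq:simple};
\item[(b)] the bounds are sharp: for any $p$ and $q$ with $r(1|1)>0$,
  both endpoints, and all values between them, arise from models with
  these margins and with $X$, $\bM$, $\bY$ mutually independent.
\end{enumerate}

\begin{table}[tb]
  \centering\small
  \begin{tabular}{c|cc}
    & $p(1|0)+p(1|1)\ge1$ & $p(1|0)+p(1|1)<1$\\
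    & $[m=1]$ & $[m=0]$\\ \hline
    $q(1|0)+q(1|1)\ge1$
    & $p(0|0)q(0|0)+p(0|1)q(0|1)$ & $p(1|0)q(0|1)+p(1|1)q(0|0)$\\
    $[y=0]$ & &\\[1ex]
    $q(1|0)+q(1|1)<1$
    & $p(0|0)q(1|1)+p(0|1)q(1|0)$ & $p(1|0)q(1|0)+p(1|1)q(1|1)$\\
    $[y=1]$ & &
  \end{tabular}
  \caption{The numerator $N$, from Table~3 of \cite{dmm}.  The labels
    in brackets are for use in \S\,\ref{sec:med}.}
  \label{tab:N}
\end{table}

\subsection{Earlier proofs}

The argument in \cite{dmm} starts from the two ways in which causation
can occur:
\begin{equation}
  \label{eq:old}
  \Pr(C)=\Pr\{\bM=(0,1)\}\Pr\{\bY=(0,1)\}
        +\Pr\{\bM=(1,0)\}\Pr\{\bY=(1,0)\}.
\end{equation}
It parametrizes the unknown $2\times2$ distributions of $\bM$ and
$\bY$, and optimizes over both.  Murtas, Dawid and Musio
\cite[\S\,4]{mdm} and Mueller, Li and Pearl \cite[Theorem~7]{mlp}
reach the upper bound more quickly.  They expand $\Pr(C)$ over the
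values of $\bM$, and bound each of the four resulting factors by the
smaller of two margins.  Sun, Shi and Zhao \cite{ssz} and Demuru,
Musio and Dawid \cite{dmd} carry the factor-by-factor approach over to
more general outcomes, the latter with a proof of sharpness for the
whole interval.  Dawid, Humphreys and Musio \cite[\S\,3]{dhm} instead
show that the probability that $X$ affects $Y$ and the average causal
effect both multiply along a chain.  They then bound the former, link
by link, from the $2\times2$ tables.  In \cite{mdm,dhm,ssz}, claim (a)
is verified by a further comparison.

\section{Mediation Analysis by Counting the Unaffected}
\label{sec:med}

\subsection{Deriving the bounds}
\label{sec:derive}

The lower bound in \eqref{eq:main} was proved in
\S\,\ref{sec:simple}.  For the upper bound, fix any $m$ and $y$.  A
person whose mediator is $m$ whether exposed or not, and whose
response to $m$ is $y$, has outcome $y$ whether exposed or not:
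\begin{equation}
  \label{eq:incl}
  \{M(0)=M(1)=m,\ Y(m)=y\}\subseteq S_y.
\end{equation}
A fraction $q(y|m)$ of the population has $Y(m)=y$.  Within this
group, by \eqref{eq:indep}, a fraction $p(m|0)$ has $M(0)=m$ and a
fraction $p(m|1)$ has $M(1)=m$.  So the fraction having both is at
least
\[
  d_m:=p(m|0)+p(m|1)-1.
\]
Thus $\Pr(S_y)\ge d_m\,q(y|m)$ (trivially so if $q(y|m)=0$), and
\eqref{eq:split} gives
\begin{equation}
  \label{eq:key}
  \boxed{\ \Pr(C)\le r(y|y)-d_m\,q(y|m).\ }
\end{equation}

This is the required bound.  Indeed, writing a bar for the opposite
binary value, we have $d_m=p(m|y)-p(\bar m|\bar y)$, so by
\eqref{eq:law} the right side of \eqref{eq:key} equals
\[
  p(\bar m|\bar y)\,q(y|m)+p(\bar m|y)\,q(y|\bar m),
\]
which is the entry in row $y$ and column $m$ of Table~\ref{tab:N}.
Every entry of the table is therefore an upper bound for $\Pr(C)$, and
\eqref{eq:main} is proved.

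\subsection{Attaining the bounds}
\label{sec:attain}

Take $X$, $\bM$ and $\bY$ mutually independent, and let $m$ and $y$
label the cell that Table~\ref{tab:N} selects.  To complete a model we
have only to position two pairs of events of given probabilities, say
as subintervals of two independent copies of $[0,1]$:
\begin{center}
  \begin{tabular}{ll}
    $\{M(0)=m\}$ and $\{M(1)=m\}$, & whose probabilities sum to at least $1$;\\
    $\{Y(0)=y\}$ and $\{Y(1)=y\}$, & whose probabilities sum to at most $1$.
  \end{tabular}
\end{center}
By \eqref{eq:law}, every such model reproduces the trial data.

For the upper bound, let the first pair cover its space, so that its
overlap is exactly $d_m$, and let the second pair be disjoint.  On
$S_y$ we have $Y\{M(0)\}=Y\{M(1)\}=y$.  Disjointness forces
$M(0)=M(1)$, and covering forces their common value to be $m$.  So
\eqref{eq:incl} is an equality, and hence so is \eqref{eq:key}.  In
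particular $N$, being attained, is the least of the four bounds
\eqref{eq:key}.  As $d_m\ge0$, the two in column $m$ are at most
$r(0|0)$ and $r(1|1)$ respectively, which gives (a).

For the lower bound, let each pair be nested.  Then $M(\cdot)$ and
$Y(\cdot)$ are monotone functions, each in a direction common to all
individuals, and so is their composition $Y^*(\cdot)$.  Thus
$\{Y^*(0)=1\}$ and $\{Y^*(1)=1\}$ are nested, and
$\Pr(C)=\max\{0,\,r(1|1)-r(1|0)\}$, as required.

Finally, as in \cite{dmd}, mix the two distributions of $\bM$ with
weights $t$ and $1-t$, and independently mix those of $\bY$ in the
same way.  This preserves $p$, $q$ and mutual independence.  Since
$\Pr(C)$ is a polynomial in $t$, it takes every value between the
endpoints.  This completes the proof of (b).

\subsection{Example}

In the example of \cite[\S\,5.1]{dmm},
\[
  p(1|1)=0.25,\qquad p(1|0)=0.025,\qquad q(1|1)=0.9,\qquad q(1|0)=0.1,
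\]
so that $30\%$ of the exposed and $12\%$ of the unexposed die.
Consider $10\,000$ people.  Of these, $7500$ would have $M=0$ if
exposed and $9750$ would have $M=0$ if unexposed, so at least $7250$
have $M=0$ either way.  The same count, made within the tenth of the
population who die when $M=0$, finds at least $725$ people who are
doomed.  The drug can thus be responsible for at most $2275$ of the
$3000$ deaths that would follow exposure, and it must be responsible
for at least $3000-1200=1800$.  Hence $0.60\le\pc_A\le2275/3000\approx
0.76$, in agreement with \cite{dmm}.

\section{Discussion}
\label{sec:disc}

The earlier proofs are already elementary, and the gain here lies in
the steps that can be omitted.  To show that an effect is transmitted
one must examine both links, and so those proofs need a factorization
such as \eqref{eq:old}, followed by bounds on joint probabilities for
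both $\bM$ and $\bY$.  To show that it is not transmitted, one link is
enough.  The derivation in \S\,\ref{sec:derive} does not enumerate the
ways in which causation can occur, and never considers $Y(0)$ and
$Y(1)$ together.  It makes one estimate, of one event, where the
factor-by-factor proof makes four.  Its conclusion appears as the
classical bound less an explicit correction, so that no further
calculation is needed to compare the two.

The ingredients are familiar.  The overlap estimate is the
Bonferroni--Fr\'echet inequality.  Individuals with $M(0)=M(1)$ are
the ``always-takers'' and ``never-takers'' of instrumental variable
analysis \cite{air}.  That their outcomes cannot respond to exposure
is used in \cite{mdm,mlp} to delete terms from the expansion of
$\Pr(C)$, in \cite{dhm} to obtain the product rule, and by Kwon and
Roth \cite{kr} to test for complete mediation.  Subtracting a lower
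bound for the doomed is also the form taken by Dawid's covariate bound
\cite{dawid}.  What we add is the observation that subtracting this
one group already gives the sharp mediator bound.

The omitted steps are not being used implicitly, since they can fail
under \eqref{eq:indep}.  Let $M(0)$ and $M(1)$ be independent fair
coins, let $Y(1)=1$, and let $Y(0)=1$ just when $M(0)=M(1)$.  With $X$
randomized, \eqref{eq:indep} holds.  Yet $\Pr(C)=1/4$, while the right
side of \eqref{eq:old} is $1/8$.  The product rule of \cite{dhm} fails
as well, as does the assumption of \cite{mdm} that each $Y(m)$ is
independent of the pair $\bM$.  Our proof shows that \eqref{eq:main}
remains the sharp interval when the independence between mediator and
response is only of the ``single-world'' kind \cite{rr} in
\eqref{eq:indep}.

The argument for \eqref{eq:key} applies unchanged to a mediator with
any finite number of values.  It also adapts to confounding between
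$M$ and $Y$, if $q$ is known from a separate experiment on $M$.  The
two events $\{M(x)=m,\ Y(m)=y\}$, $x=0,1$, both lie within
$\{Y(m)=y\}$, so \eqref{eq:key} holds with $d_m\,q(y|m)$ replaced by
\[
  \Pr(M=m,\,Y=y\mid X=0)+\Pr(M=m,\,Y=y\mid X=1)-q(y|m).
\]
We make no claim of sharpness in these two wider settings.

\end{document}
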